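# Worst-Case Limits of Foresight in Model Predictive Control of Autonomous Mobility-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study when an exact preview of demand lets an autonomous mobility-on-demand (AMoD) system match the offline optimum. We use the model of Zhang, Rossi, and Pavone, with travel times that obey the triangle inequality. They proposed model predictive control (MPC) with exact preview as an optimal benchmark whenever waits are short relative to the horizon. The claim holds for a non-electric fleet that is large enough to serve everyone on arrival: given a feasible start and a small rebalancing weight, a horizon of twice the longest travel time gives zero wait. We then construct two families of networks showing that neither condition on the fleet can be dropped. First, if a fleet of $m$ vehicles is one vehicle short, MPC can incur $(m-3)/2$ times the waiting of a policy that uses no preview, although nobody waits more than one step. Such a demand exists for every horizon of at least twice the longest travel time. Second, with charging constraints, no controller with any finite preview can guarantee zero wait with $1+1/120$ times the offline minimum fleet. Twice the minimum fleet suffices when every trip is within battery range, so the worst-case number of extra vehicles is linear in the fleet size.

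## I. Introduction

Dispatch algorithms for self-driving fleets are often compared with a controller that knows the demand in advance. Optimizing a whole day at once is expensive, so this reference controller is typically a receding horizon scheme that is given the true arrivals within its horizon. The comparison measures distance from optimality only if that scheme is itself nearly optimal.

Zhang, Rossi, and Pavone [1] introduced such a scheme for autonomous mobility-on-demand (AMoD) systems. Their stability theorems concern a system with no new arrivals. They use a horizon of $2T$, where $T$ is the longest travel time. For electric vehicles that charge at rate $\alpha_c$ and discharge at rate $\alpha_d$, the horizon becomes $2(1+\alpha_d/\alpha_c)T$. On the evidence of simulations, they also propose their model predictive controller with full arrival information (MPCF) as an optimal benchmark, provided that waits are short compared with the horizon. A similar reference controller is used in [2].

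*Statement of contributions:* We examine how far the benchmark claim can be turned into a theorem. Call the smallest fleet that can serve every customer on arrival, knowing the entire demand, the *minimum fleet*. We assume the triangle inequality throughout and prove three results.

First, for non-electric fleets of at least the minimum size, MPCF with horizon $2T$ is exactly optimal for waiting time, given a feasible start and a small rebalancing weight. The horizon $2T-1$ does not always suffice.

Second, one vehicle below the minimum fleet, MPCF can lose a factor linear in the fleet size while all waits are at most one step. The network is fixed, and there is such a demand for every horizon of at least $2T$.

Third, and this is our main result, for electric fleets no finite horizon can take the place of $2T$. On suitable networks, whose size is proportional to the fleet, every controller with finite preview needs a constant fraction more vehicles than the minimum to guarantee zero wait. This holds for every positive integer ratio $\alpha_c/\alpha_d$. The linear order is tight when every trip is within battery range.

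The first result is a short consequence of the classical view of fleet sizing as a chain cover [3], [4], [5], [6]. The second rests on a postponement effect found by Müller and Grüne [7, Example 4] in a three-state system with odd horizons; see also [8]. Lin et al. [9] showed in another setting that the competitive ratio of receding horizon control need not improve with the horizon. What we add is that the waiting-time objective of [1] produces a loss that grows with the fleet, and that the loss can begin immediately below the minimum fleet.

Known guarantees for electric fleets concern stability [10], competitive profit [11], or fleet size under stochastic demand [12]. We know of no earlier bound that separates the online and offline fleet sizes by a constant factor for all finite previews. Our construction borrows the idea of enforcing agreement along an expander [13], and the standard counting proof that random permutations expand [14].

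*Organization:* Section II recalls the model, and Section III formulates the zero-wait problem. Section IV states the results and explains the ideas behind them. Section V discusses extensions, and Section VI concludes. All proofs are in the Appendix.

## II. Model

### A. AMoD model

We follow [1]. Time is discrete, and $m$ single-occupancy vehicles move among finitely many stations. The travel times $t_{ij}$ are positive integers for $i\ne j$, with $t_{ii}=0$. We assume that they satisfy the triangle inequality, and we write $T=\max_{i,j}t_{ij}$.

A vehicle $k$ at station $i$ at time $t$ can wait, carry a customer to $j$ (written $v^k_{ij}(t)=1$), or rebalance, that is, drive empty to $j$ (written $w^k_{ij}(t)=1$). Trips cannot be interrupted, and the vehicle is free again at time $t+t_{ij}$.

The *demand* specifies the number $c_{ij}(t)$ of customers who arrive at time $t\ge0$ at station $i$ with destination $j\neq i$. The numbers of waiting customers start at zero and satisfy

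$$d_{ij}(t+1)=d_{ij}(t)+c_{ij}(t)-\sum_k v^k_{ij}(t)\ \ge 0 .$$

A customer who is picked up in the step of arrival is *served on arrival*.

### B. Charging constraints

In the electric model, each vehicle has a charge $q\in[0,1]$, initially $1$. One step of waiting at any station changes $q$ to $\min\{q+\alpha_c,1\}$. One step of driving lowers it by $\alpha_d$. A trip from $i$ to $j$ may begin only if $q\ge\alpha_d t_{ij}$. We assume $\alpha_dT\le1$, so every trip is within the range of a full battery.

### C. Objectives

Let $J_x(t)=\sum_{i,j}d_{ij}(t)$ be the backlog and $J_u(t)=\sum_{k,i,j}t_{ij}w^k_{ij}(t)$ the rebalancing effort. Long-run waiting is measured by the *average backlog*

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}J_x(t).$$

## III. Problem Formulation

The *minimum fleet* $m^*$ of a demand is the least number of vehicles that can serve every customer on arrival, when the entire demand is known and the initial stations can be chosen. In the electric model, the schedule must also respect the charging constraints.

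A *controller with preview $H$* is any deterministic rule that chooses the controls at time $t$ from the demand up to time $t+H-1$. It also chooses the initial stations, using the demand up to time $H-1$. Its computing power is not restricted.

> **Zero-Wait Problem (ZWP):** Given a network, a preview $H$ and a fleet of $m\ge m^*$ vehicles, serve every customer on arrival.

Without charging constraints, feasibility of the ZWP is a local property.

**Proposition III.1 (Locality).** *Consider the model without charging, with $m\ge m^*$. Suppose that nobody is waiting at time $t$, and that the customers arriving in $[t,t+2T-2]$ can be served on arrival from the current state. Then the same is true of the customers arriving in $[t,t']$, for every $t'\ge t$.*

## IV. Limits of Foresight in AMoD

### A. MPC without charging constraints

The following is Algorithm 1 of [1], supplied with the true arrivals.

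**Algorithm 1 (MPCF).** Fix a horizon $H$ and a weight $\rho_1>0$. At each time $t$, find a feasible plan for the times $t,\dots,t+H-1$ that minimizes

$$\sum_{\tau=t}^{t+H-1}\big(J_x(\tau+1)+\rho_1J_u(\tau)\big) \tag{1}$$

under the true demand, and apply its first control.

A *run* is a closed-loop trajectory obtained with any choice of minimizers.

**Theorem IV.1 (Optimality at the minimum fleet).** *Consider the model without charging. Let $m\ge m^*$ and $0<\rho_1<1/(m(H+T))$. Suppose the initial stations allow the customers arriving before time $2T$ to be served on arrival.*

1. *If $H\ge2T$, every run of MPCF serves every customer on arrival.*
2. *For each $T\ge4$, there is an instance satisfying these assumptions with $H=2T-1$ in which some run does not.*

Suitable initial stations can be found from the first $2T$ steps of demand. Hence preview $2T$ solves the ZWP with no extra vehicles. The next theorem shows what can happen when one vehicle is removed.

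**Theorem IV.2 (Failure one vehicle below the minimum fleet).** *Consider the model without charging. For every integer $r\ge3$, there is a symmetric network with $2r+2$ stations and $T=12r^2$, and an initial placement of $m=2r+1$ vehicles, with the following property. For every $H\ge2T$ there is a periodic demand with $m^*=m+1$ such that, for every $\rho_1>0$ and every run of MPCF with horizon $H$:*

1. *No customer waits more than one step, and at most three vehicles move at any time.*
2. *The average backlog is $(m-3)/2$ times the positive average backlog of a policy that uses no preview.*

*One and the same demand works for all such $H$ that are divisible by $2r^2$.*

The network consists of a downtown and $r$ suburbs. The downtown needs a second vehicle almost constantly, while the suburbs need theirs in rotation. A good policy therefore moves one vehicle downtown. Within the horizon, however, it is always better to let that vehicle finish its suburb's current or next busy period first. By then the same reasoning applies to the next suburb, so the move is never made.

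**Remark IV.3.** Short waits, a long horizon and a mostly idle fleet do not together certify that MPCF is within any constant factor of optimal. The benchmark criterion of [1] therefore cannot hold as a worst-case statement.

### B. Control with charging constraints

For regulation, [1] accounts for charging by multiplying the horizon by $1+\alpha_d/\alpha_c$. For the ZWP, no such adjustment is possible.

**Theorem IV.4 (No finite preview suffices with charging).** *Let $s\ge5$ and $\beta\ge1$ be integers, and let $\alpha_c=1/5$ and $\alpha_d=1/(5\beta)$. There is a symmetric network with $240s+1$ stations and $T=5\beta$ that has the following property.*

*For every $H\ge1$ there are two finite demands, each with minimum fleet $m^*=120s$. For $0\le e\le s$, every controller with preview $H$ and $m^*+e$ vehicles makes more than $s-e$ customers wait on at least one of them. In particular, $(1+1/120)\,m^*$ vehicles do not suffice to solve the ZWP on both.*

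The key idea is to make the batteries store one bit that is hard to change. The network consists of hexagons, each of which can be operated in one of two modes. The last customers require one particular mode, and the controller learns which only after it has committed.

If the hexagons were independent, a few extra vehicles could convert them one at a time, given enough preview. We therefore use the customer trips to couple the hexagons along an expander. A gradual conversion must then pass through a state in which about half of them have changed, and such a state needs linearly many extra vehicles.

The linear order cannot be increased.

**Proposition IV.5 (Twice the minimum fleet suffices).** *In the electric model with $\alpha_dT\le1$, a controller with preview $4T+4\lceil1/\alpha_c\rceil$ solves the ZWP whenever $m\ge2m^*$.*

## V. Extensions

The lower bound of Theorem IV.4 persists under several changes to the setting.

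1. **Other objectives.** The theorem covers Algorithm 2 of [1], supplied with the true arrivals, for any weights. It also covers customer priorities, terminal costs, and the multi-step and discounted schemes of [7], [8].
2. **Randomization.** For each fixed random seed, the controller fails on one of the same two demands. A randomized controller therefore fails on one of them with probability at least $1/2$.
3. **Limited chargers.** The offline schedules in the proof use one charger at each hexagon station and $40s$ chargers at the remaining station. The theorem holds for any charger capacities that are at least this large.

## VI. Conclusions and Future Work

Under the conditions of Theorem IV.1, the horizon $2T$ of [1] makes MPCF an exact benchmark. With one vehicle fewer than the minimum fleet, MPCF can lose a factor linear in the fleet size at arbitrarily long horizons. With batteries, the worst-case fleet factor needed for zero wait under finite preview lies between $1+1/120$ and $2$.

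Several questions remain. First, we have not determined this factor, and we did not optimize the constant $1/120$. Second, Theorem IV.4 uses a number of stations proportional to the fleet, and it concerns service on arrival rather than long-run average waiting. Third, we have no upper bound matching Theorem IV.2. Finally, both constructions are adversarial, and it would be useful to identify the stochastic demands for which MPCF is a reliable benchmark.

## Appendix

### A. Proofs of Proposition III.1 and Theorem IV.1

We use Dilworth's theorem [3]: a finite partially ordered set whose largest antichain has $m$ elements can be partitioned into $m$ chains.

*Proof of Proposition III.1.* Consider the set consisting of the $m$ vehicles and the customers arriving in $[t,t']$. Give each element an end station and an end time, as follows.

- For a vehicle, these are the station and the earliest time, at least $t$, at which it is free. This time is at most $t+T-1$.
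- For a customer who arrives at time $\theta$ and travels from $i$ to $j$, they are $j$ and $\theta+t_{ij}$.

Write $a\prec b$ if $b$ is a customer and a vehicle leaving the end station of $a$ at its end time can reach the origin of $b$ by the arrival time of $b$. This relation is irreflexive, and it is transitive by the triangle inequality. The customers that one vehicle serves on arrival form a chain together with that vehicle. Conversely, every chain that starts with a vehicle can be driven.

An antichain containing no vehicle has at most $m^*\le m$ elements, because an offline schedule covers all customers by $m^*$ chains.

Every vehicle precedes every customer who arrives at time $t+2T-1$ or later. An antichain containing a vehicle therefore consists of vehicles and of customers arriving in $[t,t+2T-2]$. By hypothesis, these elements are covered by $m$ chains, so this antichain also has at most $m$ elements.

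The vehicles form an antichain of size $m$. Dilworth's theorem now gives a partition into $m$ chains. Each contains exactly one vehicle, as its least element, and this is the required schedule. ∎

*Proof of Theorem IV.1.* For part 1, we show by induction that the hypothesis of Proposition III.1 holds at every time. It holds at time $0$ by assumption.

If it holds at time $t$, some plan has no waiting throughout the horizon. In any plan, each vehicle drives for at most $H+T$ steps, so this plan costs at most $\rho_1m(H+T)<1$. The waiting cost is an integer, so no optimal plan has any waiting.

After the first control of an optimal plan, nobody is waiting. The rest of that plan serves on arrival the customers arriving in $[t+1,t+H-1]$, an interval that contains $[t+1,t+2T-1]$. This is the hypothesis at time $t+1$.

For part 2, take stations $0,1,2,3$ with symmetric travel times $t_{12}=t_{23}=T-2$ and all other travel times between distinct stations equal to $T$. Four vehicles start at station $0$. The demand is as follows.

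- At time $0$, one customer travels from $0$ to each of $1,2,3$.
- At time $2T-2$, two customers travel from $1$ to $0$, and one from $2$ to $0$.
- At time $2T-1$, one customer travels from $0$ to $1$.

Everyone is served on arrival if we rebalance from $2$ to $1$ and from $3$ to $2$ at time $T$, and keep the fourth vehicle at station $0$.

With $H=2T-1$, the last customer is not visible at time $0$. A plan with no waiting needs an empty trip into station $1$. If that trip comes from station $2$, the plan also needs an empty trip into station $2$. Its rebalancing effort is thus at least $\min\{T,2T-4\}=T$.

Sending the fourth vehicle to station $1$ at time $0$ attains this bound and is therefore optimal. After this control, no vehicle can return to station $0$ before time $2T$, so the last customer waits. ∎

### B. Proof of Theorem IV.2

*Step 1: The network and the demand.* There are $r+1$ districts. District $0$ is the downtown, and districts $1,\dots,r$ are the suburbs. District $i$ has two stations $p_i,p_i'$ at distance $1$. Stations in different districts are at distance $T=12r^2$. Initially, every station except $p_0'$ holds one vehicle.

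A *call* in district $i$ consists of two simultaneous customers, one from $p_i$ to $p_i'$ and one from $p_i'$ to $p_i$. Set

$$M=r\left\lfloor \frac{H}{2r^2}\right\rfloor,\qquad \ell=\frac HM\in[2r,4r).$$

For each integer $n$, *round* $n$ consists of the times

$$\theta_{n,j}=\lfloor n\ell\rfloor+2j,\qquad j=0,\dots,r-1.$$

Suburb $1+(n\bmod r)$ receives a call at each of these times. The downtown receives a call at time $\theta_{n,j}+T$ for each $j\le r-2$. Calls at negative times are discarded.

Distinct times $\theta_{n,j}$ are at least two steps apart. The demand has period $H$. In any $H$ consecutive steps, each suburb receives exactly $M$ calls and the downtown receives $(r-1)M$. If $2r^2$ divides $H$, then $\ell=2r$ and the demand does not depend on $H$.

Let $C_i(I)$ count the calls of district $i$ in an interval $I$ of nonnegative integers. The call times of a suburb form $r$ rounded arithmetic progressions with difference $r\ell$, and each has at least $|I|/(r\ell)-1$ terms in $I$. Those of the downtown form $r-1$ such progressions with difference $\ell$. Hence

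$$C_i(I)\ge |I|/\ell-r\qquad\text{for every district } i. \tag{2}$$

*Step 2: The local rule.* Under the *local rule*, a vehicle picks up a customer at its own station if one is available, and otherwise waits. In a district with one vehicle at each station, a call causes no waiting. In a district with a single vehicle, one customer of each call waits one step, and the vehicle is back at its station after two steps.

It follows that $m+1$ vehicles can serve everyone on arrival. With at most $m$ vehicles, some district starts with fewer than two and cannot receive another before time $T$. By (2), it receives a call before then. Thus $m^*=m+1$.

From the given initial state, the local rule has property 1 of the theorem and average backlog $(r-1)M/H$. Now consider the policy that sends one vehicle from suburb $1$ to $p_0'$ at time $0$ and otherwise uses the local rule. Its average backlog is $M/H$. The ratio is $r-1=(m-3)/2$.

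It remains to prove that every run of MPCF follows the local rule. Suppose that it has done so before time $t$. Put

$$W=[t,t+H),\qquad I_0=[t,t+T),\qquad \Gamma=C_0(I_0)+M+\rho_1T .$$

*Step 3: A lower bound on the cost of a plan.* A *transfer* is a trip between districts, which is necessarily empty. Given a plan, let $n_i(\tau)$ count the vehicles that are in district $i$ at time $\tau$ and do not begin a transfer at that time. Define the *shortage* $h_i(\tau)=\max\{0,2-n_i(\tau)\}$.

If district $i$ receives a call at time $\tau$, at least $h_i(\tau)$ customers are waiting there at time $\tau+1$. A plan with $\kappa$ transfers therefore has cost (1) at least

$$\Phi=\sum_{i=0}^r\ \sum_{\substack{\tau\in W:\\ \text{call in } i \text{ at }\tau}}h_i(\tau)+\rho_1\kappa T. \tag{3}$$

For $\kappa=0$, the local rule attains this bound, which equals $C_0(W)$. A customer left over from a downtown call at time $t-1$ adds no cost, because the vehicle is at that customer's station at time $t$.

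The bound is also attained for any prescribed single transfer out of a suburb, specified by its departure time and its two districts. If the destination is another suburb, park the vehicle there. If it is the downtown, send the vehicle to $p_0'$. In all other respects, use the local rule. In the second case, both downtown stations hold a vehicle at every call from the arrival of the transfer onward.

*Step 4: A plan of cost $\Gamma-1$.* Take the round that contains the first suburban call at or after time $t$. Let $x\ge1$ be the number of its calls at or after time $t$, and let $u$ be one step after its last call. Then $t<u\le t+4r$, so $u+T<t+H$.

Transfer one vehicle from the suburb of that round to the downtown at time $u$. This suburb has $M-x$ calls in $[u,t+H)$. The downtown has exactly $x-1$ calls in $[t+T,u+T)$, because the last call of a round has no downtown counterpart. By Step 3, there is a plan of cost

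$$C_0(I_0)+(x-1)+(M-x)+\rho_1T=\Gamma-1. \tag{4}$$

*Step 5: The transfers of an optimal plan.* Fix an optimal plan. Each of its transfers ends inside $W$, since otherwise cancelling it would lower the cost. We exclude three cases.

(a) *There are $\kappa\ge2$ transfers.* At each time, $\sum_i h_i(\tau)$ is at least one plus the number of vehicles in transfer. Thus

$$\sum_{\tau\in W}\sum_ih_i(\tau)\ge H+\kappa T.$$

Write each $h_i$ as the sum of the indicator functions of the maximal intervals of $\{h_i\ge1\}$ and $\{h_i\ge2\}$ in $W$. Before the controls at time $t$, the shortages total one, and each transfer raises one shortage by at most one. There are therefore at most $\kappa+1$ intervals in all.

No transfer arrives before time $t+T$, so one of the downtown intervals begins with $I_0$. Remove $I_0$ from it, and apply (2) to all the resulting intervals. Since $H/\ell=M$ and $T/\ell>3r$,

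$$\Phi\ge C_0(I_0)+M+3r(\kappa-1)-r(\kappa+1)+\rho_1\kappa T\ge\Gamma.$$

This contradicts (4).

(b) *The only transfer leaves a suburb at time $t$.* That suburb has a shortage throughout $W$, and the downtown has one throughout $I_0$. Hence $\Phi\ge\Gamma$, again contradicting (4).

(c) *The only transfer leaves the downtown.* Then $\Phi\ge C_0(W)+\rho_1T$, which exceeds the cost of the local rule.

*Step 6: The first control.* The optimal plan thus has no transfer, or a single transfer that leaves a suburb after time $t$. By Step 3 and optimality, its cost equals $\Phi$.

Equality in (3) means that the plan never rebalances within a district. It also means that nobody is waiting at time $t+1$, except for one downtown customer if there is a downtown call at time $t$. The control at time $t$ is therefore that of the local rule. Induction on $t$ completes the proof. ∎

### C. Proof of Theorem IV.4

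We first choose the permutations that couple the hexagons.

**Lemma A.1.** *Let $s\ge5$, and let $Z$ be a set of $40s$ elements. There are permutations $\pi_0,\pi_1$ of $Z$ such that no $B\subseteq Z$ with $19s\le|B|\le20s$ satisfies $|B\setminus\pi_i(B)|\le2s$ for both $i=0$ and $i=1$.*

*Proof.* Let $\nu=40s$, and let $\eta$ be the binary entropy function. Choose the two permutations independently and uniformly.

For a fixed set $B$ of size $b$, the set $\pi_i(B)$ is uniform among the sets of size $b$. If $|B\setminus\pi_i(B)|\le2s$, the two sets have a symmetric difference of size at most $\nu/10$. At most $2^{\nu\eta(0.1)}$ sets are this close to $B$.

We use $\binom\nu b\ge2^{\nu\eta(b/\nu)}/(\nu+1)$, together with $\eta(0.1)<0.469$ and $\eta(0.475)>0.998$. For $19s\le b\le20s$, the expected number of sets of size $b$ that satisfy both inequalities is at most

$$2^{2\nu\eta(0.1)}\Big/\binom\nu b\le(\nu+1)\,2^{-0.06\nu}.$$

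Summing over $b$ gives $(s+1)(40s+1)2^{-2.4s}$, which is less than $1$ for $s\ge5$. ∎

For $k\ge2$, write $\pi_k=\pi_{k\bmod2}$.

*Step 1: The network.* Measure length in units of $\beta$ time steps and charge in units of $1/5$. A battery then holds $5$ units. Driving one unit of length uses one unit of charge, and waiting one step adds one unit.

For each $z\in Z$ there is a hexagon with three *drop-off stations* $a_z,b_z,g_z$ and three *pickup stations* $a_z',b_z',g_z'$. Its six sides form two perfect matchings:

| Matching | Long side (length 3) | Short sides (length 2) |
|---|---|---|
| A | $a_za_z'$ | $b_zg_z'$ and $g_zb_z'$ |
| B | $b_zb_z'$ | $a_zg_z'$ and $g_za_z'$ |

The sides form a single cycle, so these are its only perfect matchings. Every other pair of hexagon stations, in the same hexagon or not, is at distance $4$. One further station, the *airport*, is at distance $5$ from all others. These symmetric distances satisfy the triangle inequality, and $T=5\beta$.

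*Step 2: The demands.* Let $P=7\beta+6$, and choose an integer $K$ with $KP\ge2P+H$. In particular, $K\ge3$. For $k=0,\dots,K$, *wave* $k$ arrives at time $kP$. It contains, for each $z$, the three customers

$$a_z'\to b_{\pi_k(z)},\qquad b_z'\to a_z,\qquad g_z'\to g_z .$$

Each of these trips has length $4$. Every pickup station sends one customer, and every drop-off station receives one.

The two demands are obtained by changing destinations in wave $K$ only. In demand $c^A$, the customers at the stations $b_z'$ go to the airport instead. In demand $c^B$, those at the stations $a_z'$ do.

*Step 3: The minimum fleet is $n=120s$.* Each wave has $n$ customers, so $m^*\ge n$.

There are $3\beta+6$ steps between the drop-offs of one wave and the pickups of the next. In this time a vehicle can make either of the following connections.

- *Short side.* With any initial charge, it waits $2$ steps, drives the side, and waits $\beta+4\ge5$ steps. It ends with charge $5$.
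- *Long side.* With initial charge $1$, it waits $2$ steps, drives the side, and waits $4$ steps. It ends with charge $4$.

Start one vehicle at each pickup station, and use matching A in every hexagon between all waves. We claim that at each wave, the vehicles at the stations $a'_z$ have charge at least $4$ and all others have charge $5$. This holds at wave $0$. If it holds at one wave, the vehicle that reaches $a_z$ comes from $b_z'$ and has charge $1$, so it can make the long connection. All other connections are short, and the claim follows by induction.

This schedule serves $c^A$ on arrival. In the same way, matching B serves $c^B$, because each vehicle that reaches a station $b_z$ left some station $a'_y$ with charge $5$. Hence $m^*=n$ for both demands.

*Step 4: The modes of an arbitrary schedule.* Consider any schedule for either demand that uses $n+e$ vehicles and fails to serve at most $s-e$ customers on arrival.

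For $1\le k\le K$, call a customer of wave $k$ *linked* if it is served on arrival by a vehicle that also served a customer of wave $k-1$ on arrival. Counting the vehicles common to the two waves shows that wave $k$ has at least

$$2n-(s-e)-(n+e)=n-s$$

linked customers.

The vehicle of a linked customer finishes its trip in wave $k-1$ with some charge $q\le1$. Suppose that it then drives a total length $\lambda$ before the pickup in wave $k$. It waits $6+\beta(3-\lambda)$ steps, so its charge at that pickup is at most

$$q+6+\beta(3-\lambda)-\lambda. \tag{5}$$

The pickup requires charge at least $4$. For $\lambda\ge4$, expression (5) is at most $2$. Hence $\lambda\le3$, and the drop-off and pickup stations are joined by a side of a hexagon. If the side is long, then $\lambda=3$, which forces $q=1$ and leaves charge exactly $4$ at the pickup. Consequently, a vehicle cannot use long sides before two consecutive waves. Nor can it take a customer to the airport directly after a long side.

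If all three customers of wave $k$ in a hexagon are linked, their vehicles come from distinct drop-off stations and so use matching A or matching B. Let $A_k$ and $B_k$ be the sets of hexagons of these two kinds, and let $D_k=Z\setminus(A_k\cup B_k)$. Then $|D_k|\le s$.

The customer from $a_z'$ travels to $b_{\pi_k(z)}$, and the customer from $b_z'$ travels to $a_z$. Since consecutive long sides are impossible, for $1\le k\le K-1$ we have

$$z\in A_k\ \Rightarrow\ \pi_k(z)\notin B_{k+1},\qquad z\in B_k\ \Rightarrow\ z\notin A_{k+1}. \tag{6}$$

The airport trips give

$$B_K=\emptyset\ \text{ under } c^A,\qquad A_K=\emptyset\ \text{ under } c^B. \tag{7}$$

*Step 5: The prevailing mode cannot change.* By (6), $B_k\subseteq B_{k+1}\cup D_{k+1}$ and $B_{k+1}\subseteq\pi_k(B_k\cup D_k)$. Therefore

$$\big||B_{k+1}|-|B_k|\big|\le s. \tag{8}$$

Now let $2\le k\le K-1$ and $z\in A_k$. By (6):

- If $\pi_k(z)\in B_k$, then $\pi_k(z)$ lies in neither $B_{k+1}$ nor $A_{k+1}$, so it lies in $D_{k+1}$.
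- If $\pi_{k-1}(z)\in B_k$, then $z$ lies in neither $A_{k-1}$ nor $B_{k-1}$, so it lies in $D_{k-1}$.

The permutations $\pi_{k-1}$ and $\pi_k$ are $\pi_0$ and $\pi_1$ in some order. Thus $|\pi_i(A_k)\cap B_k|\le s$ for $i=0,1$, and

$$|B_k\setminus\pi_i(B_k)|\le|\pi_i(A_k)\cap B_k|+|D_k|\le2s .$$

By Lemma A.1, $|B_k|$ lies outside $[19s,20s]$. By (8), the numbers $|B_2|,\dots,|B_{K-1}|$ all lie on the same side of this interval.

Under $c^A$, (7) and (8) give $|B_{K-1}|\le s$, and hence $|B_2|<19s$. Under $c^B$, they give $|B_{K-1}|\ge38s$, and hence $|B_2|>20s$.

*Step 6: Conclusion.* The set $B_2$ is determined by the initial stations and the controls up to time $2P$. For a controller with preview $H$, these depend only on the demand up to time $2P+H-1<KP$, where $c^A$ and $c^B$ agree. The controller therefore produces the same set $B_2$ for both demands. By Step 5, on at least one of them it fails to serve more than $s-e$ customers on arrival. ∎

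### D. Proof of Proposition IV.5

Let $L=2T+2\lceil1/\alpha_c\rceil$, so that the preview is $2L$. Divide time into blocks $[jL,(j+1)L)$. Form two groups of $\lfloor m/2\rfloor\ge m^*$ vehicles, which serve the even and the odd blocks respectively.

One group can serve the customers of any block on arrival, if it starts that block fully charged at suitable stations. To see this, take an offline schedule for the entire demand and place each vehicle, fully charged, at the origin of its first customer in the block. It can follow the offline schedule from that customer onward, because additional charge never makes a control infeasible.

The controller finds such a schedule for block $0$ at time $0$ and places the first group accordingly. At time $jL$ it sees all of block $j+1$ and finds such a schedule for that block.

The group assigned to block $j+1$ completes its earlier trips by time $jL+T$. Each of its vehicles then charges for $\lceil1/\alpha_c\rceil$ steps, drives for at most $T$ steps to its starting station, and charges for another $\lceil1/\alpha_c\rceil$ steps. The drive is feasible because $\alpha_dT\le1$. The group is therefore in position and fully charged by time $(j+1)L$. ∎
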